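# Hypertree Width Governs Monotone, Symmetric and Semidefinite Query Evaluation by Row Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Leone and Scarcello showed that conjunctive queries of bounded hypertree width are tractable. Their method can be run by choosing a few rows at a time and comparing their cells. We prove a converse for three models of computation of this kind. The database is a list of $N$ rows, with repetitions allowed, and is seen through relation names and equalities between cells. The models are monotone circuits, symmetric circuits with negation and counting, and semidefinite relaxations whose margin is independent of $N$. Let $Q$ be any fixed Boolean conjunctive query whose core has hypertree width $w$. We prove: (a) in each model $Q$ can be evaluated in size $O(N^{2w})$, and for $w\ge 8$ it needs size $N^{(w-1)/9-o(1)}$; (b) hence, in each model, a class of queries has polynomial size if and only if its cores have bounded hypertree width. These results need no complexity assumption and no bound on arities. We also prove: (c) under the Strong Exponential Time Hypothesis, hypertree width at most $k$ cannot be recognized in time $m^{2k-2-\varepsilon}n^{O(1)}$, for $m$ atoms, $n$ variables and fixed $k\ge2$. The known upper bound is $O(m^{2k}n^2)$.

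## 1 Introduction and Overview of Results

### 1.1 Conjunctive Queries and Hypertree Width

A Boolean conjunctive query asks whether some rows of a database fit together in a prescribed way.

**Example 1.1.** The query
$$ans\leftarrow \mathtt{wrote}(X,P)\wedge \mathtt{reviews}(Y,P)\wedge \mathtt{advises}(X,Y)$$
detects a conflict of interest. It asks for rows $a,b,c$ of the three relations such that $a.2=b.2$, $a.1=c.1$ and $b.1=c.2$.

Gottlob, Leone and Scarcello [17] introduced hypertree width and established its two basic properties. For fixed $k$, the queries of width at most $k$ can be *evaluated* efficiently, and they can be *recognized* efficiently. Their aim was to find as general a class with these properties as possible. This paper asks how far either result can be improved.

Equivalent queries have the same answers, so evaluation depends on the *core* of a query, which is its smallest equivalent subquery [8].

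### 1.2 Is Bounded Width Necessary?

Earlier answers fall into three groups.

- **General algorithms.** At bounded arity, bounded treewidth of the cores is necessary, unless $\mathrm{FPT}=\mathrm{W}[1]$ [24]. At unbounded arity, bounded hypertree width is *not* necessary, since bounded fractional edge cover number already gives polynomial time [25]. Under the Exponential Time Hypothesis, submodular width determines which hypergraph classes are fixed-parameter tractable [29].
- **Plans and representations.** The best select-project-join-union plan is determined by the fractional hypertree width of the core [10]. Semiring circuits and factorised representations built for one given database are governed by submodular width and its relatives [6, 14, 34].
- **Particular formalisms.** Hypertree width, or its generalized variant, describes the power of logic with $k$ guards [19] and of local consistency on $k$ atoms [9, 22]. It also describes homomorphism counts in guarded counting formalisms [3, 32]. In these results the number $k$ is built into the formalism.

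To our knowledge, hypertree width has not been identified as the threshold for the *size* of circuits or convex programs on queries of unbounded arity.

### 1.3 Evaluation by Row Comparisons

We take the view of Example 1.1, which is also the view of SQL. A database is a list of $N$ rows, and rows may repeat. One may test to which relation a row belongs, and whether two cells are equal. A device is built for a query and a length $N$, and it must be correct on all lists of that length. We consider three kinds of device.

- **Monotone circuits** combine tests by AND and OR. They may exploit the positions of the rows in any way.
- **Symmetric circuits** may also negate and count, but they treat all positions alike. Sentences of fixed-point logic with counting unfold into such circuits [4].
- **Semidefinite relaxations** minimize the number of violated join conditions over a convex set. They include linear programming relaxations, and they need not be monotone or symmetric. The optimum on a false instance must exceed zero by a margin independent of $N$.

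None of these definitions mentions a decomposition or limits the number of rows on which an intermediate result depends.

### 1.4 The Main Result

> Let $Q$ be a fixed Boolean conjunctive query whose core has hypertree width $w$. On lists of $N$ rows:
>
> 1. $Q$ has a circuit of size $O(N^{2w})$ that is both monotone and symmetric. It also has a linear relaxation of size $O(N^{2w})$ with a fixed positive margin.
>
> If $w\ge8$, then:
>
> 2. every monotone circuit for $Q$ has size at least $N^{(w-1)/3-o(1)}$;
> 3. every symmetric circuit for $Q$ has size $\Omega(N^{(w-1)/6})$;
> 4. every semidefinite relaxation for $Q$ with a fixed positive margin has size at least $N^{(w-1)/9-o(1)}$.

The bounds hold for each individual query. In all three models, therefore, the classes of polynomial size are exactly those whose cores have bounded hypertree width (Theorem 5.4). In particular, the larger tractable classes of [25] are beyond all three models.

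The proof starts from one pair of databases, built from a highly connected set of atoms [2]. The pair is a parity construction in the style of Cai, Fürer and Immerman [7]. Atserias, Bulatov and Dalmau [5] used such constructions for cores of large treewidth. We show that the parity stays hidden when *whole rows* are inspected, however many variables they contain.

The three size bounds then adapt known methods, credited in Section 5. In each case we must charge a factor of about $N$ per row, with no loss in the exponent from the arities. We therefore give the arguments in full.

### 1.5 A Negative Result on Recognition

For a query with $m$ atoms and $n$ variables, hypertree width at most $k$ can be tested in time $O(m^{2k}n^2)$ [18]. The exponent $2k$ arises because the algorithm of [17] considers the $k$ atoms of a node together with the $k$ atoms of its parent. The known reduction from set cover [16] explains an exponent of about $k$. We show that the factor two is also needed.

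> Under the Strong Exponential Time Hypothesis, for fixed $k\ge2$ and $\varepsilon>0$, hypertree width at most $k$ cannot be decided in time $m^{2k-2-\varepsilon}n^{O(1)}$.

This result concerns unrestricted algorithms.

### 1.6 Structure of the Paper

Section 2 defines the models, and Section 3 proves the upper bounds. Section 4 constructs the parity databases. Section 5 proves the three lower bounds and the resulting dichotomy. Section 6 treats recognition. Section 7 compares hypertree width with fractional notions and states the limits of our results.

## 2 Preliminaries

### 2.1 Databases and Queries

A *query* $Q$ is a nonempty conjunction of relational atoms of positive arity, without constants. It is true on a database if some assignment of values to its variables maps every atom to a row. We write $var(S)$ for the set of variables in a set $S$ of atoms.

The *core* $Q^\circ$ is a subquery of $Q$ with a homomorphism $\rho:Q\to Q^\circ$, such that every endomorphism of $Q^\circ$ is an automorphism. It is equivalent to $Q$ [8].

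**Definition 2.1** ([17]). A *hypertree decomposition* of a query is a rooted tree in which each node $p$ carries a set $\chi(p)$ of variables and a set $\lambda(p)$ of atoms, such that:

1. the variables of each atom lie together in some $\chi(p)$;
2. for each variable, the nodes whose $\chi$-label contains it form a subtree;
3. $\chi(p)\subseteq var(\lambda(p))$;
4. a variable of $var(\lambda(p))$ that occurs in a $\chi$-label below $p$ belongs to $\chi(p)$.

Its width is $\max_p|\lambda(p)|$. The *hypertree width* $hw$ is the least possible width.

A decomposition is *complete* if each atom $A$ has a node $p$ with $A\in\lambda(p)$ and $var(A)\subseteq\chi(p)$. Every query has a complete decomposition of optimal width with linearly many nodes [17, Sections 4.1 and 5.1].

### 2.2 Circuits and Relaxations

A *list* $D$ has one row at each position in $[N]=\{1,\dots,N\}$. Different positions may hold the same row. There are two kinds of *tests*:

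- $[a\in R]$ is true if the row at position $a$ has relation symbol $R$;
- $[a.i=b.j]$ is true if cell $i$ of row $a$ and cell $j$ of row $b$ exist and hold the same value.

**Definition 2.2.** A *circuit for $Q$* takes tests as inputs and outputs the truth value of $Q$ on every list of length $N$. Its size is the number of gates and wires. It is *monotone* if its gates are AND, OR and constants. It is *symmetric* if each gate computes a function of the number of its true inputs, and every permutation of $[N]$ extends to an automorphism of the circuit that fixes the output.

A *selection* $x$ gives a position $x_A$ to each atom $A$ of $Q$. It *requires* the test $[x_A\in R]$ for each atom $A$ with symbol $R$. It also requires $[x_A.i=x_B.j]$ for each pair of distinct occurrences $(A,i),(B,j)$ of one variable. Let $cost(x,D)$ be the number of these requirements that fail in $D$. Then $Q$ is true on $D$ exactly when some selection has cost zero.

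The next definition is the usual notion of relaxation [27], applied to this cost.

**Definition 2.3.** A *semidefinite relaxation for $Q$* of size $r$ and margin $\delta>0$ consists of

- the intersection $\mathcal S$ of an affine space with the cone of real positive semidefinite $r\times r$ matrices,
- a matrix $P_x\in\mathcal S$ for each selection $x$, and
- an affine function $c_D$ for each list $D$.

We require that $c_D(P_x)=cost(x,D)$ for all $x$ and $D$, and that $c_D\ge\delta$ on $\mathcal S$ whenever $Q$ is false on $D$. The relaxation is *linear* if all matrices in $\mathcal S$ are diagonal.

Minimizing $c_D$ over $\mathcal S$ thus decides $Q$. No uniformity is assumed in any of the models. In Sections 3–5, hidden constants may depend on $Q$ and $\delta$.

## 3 Queries of Bounded Hypertree Width

**Theorem 3.1.** *Let $w=hw(Q^\circ)$. Then $Q$ has a monotone symmetric circuit of size $O(N^{2w})$. It also has a linear relaxation of size $O(N^{2w})$ whose margin depends only on $Q$. For fixed $w$, the hidden constants and the inverse of the margin are polynomial in the length of $Q$.*

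*Proof.* Take a complete decomposition of $Q^\circ$ of width $w$ with linearly many nodes. Suppose a position is chosen for each pair $(p,A)$ with $A\in\lambda(p)$. Consider the following *checks*.

- The row chosen for $(p,A)$ has the relation symbol of $A$.
- Let $p,q$ be equal or adjacent, and let $v\in\chi(p)\cap\chi(q)$. Then any two cells that stand for $v$ in the rows chosen at $p$ and $q$ are equal.

A satisfying assignment gives a choice that passes all checks. Conversely, suppose all checks pass. By conditions 2 and 3, each variable $v$ gets a single value throughout the nodes whose $\chi$-label contains it. By completeness, these values satisfy $Q^\circ$.

*The circuit.* Create a gate $g(p,\bar a)$ for each node $p$ and each $\bar a\in[N]^{\lambda(p)}$. It is the AND of the checks at $p$ and, for each child $q$, of
$$\bigvee_{\bar b\in[N]^{\lambda(q)}}\big(g(q,\bar b)\wedge\text{the checks between }p\text{ and }q\big).$$
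The output is the OR of the gates of the root. This circuit is monotone and symmetric, and it has the stated size.

*The relaxation.* For each set $S$ of at most $2w$ atoms of $Q$, take a probability distribution $\mu_S$ on $[N]^S$. Require these distributions to have consistent marginals. Their entries form the diagonal of the matrix, and a selection is represented by point masses. Each requirement involves at most two atoms. Let $c_D$ be the sum of the failure probabilities of the requirements.

Given a feasible point $\mu$, choose positions down the tree. At the root, sample from the distribution of its $\lambda$-label. At a child $q$ of $p$, sample from $\mu_{\lambda(p)\cup\lambda(q)}$, conditioned on the positions chosen at $p$.

Each check then either is distributed like a requirement or compares a cell with itself. In the second case it can fail only if a relation test fails. So each check fails with probability at most $c_D(\mu)$. If $Q$ is false, some check always fails. Hence $c_D(\mu)\ge1/t$, where $t$ is the number of checks. ∎

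## 4 Queries of Large Hypertree Width

In this section and the next, let
$$w=hw(Q^\circ)\ge8,\qquad k=\lfloor (w-2)/3\rfloor\ge2 .$$
Atoms and variables are those of $Q^\circ$, and $m$ is the number of atoms. Let $G=(V,E)$ be the graph on the variables in which two distinct variables are adjacent if they share an atom. For a set $S$ of atoms, an *$[S]$-component* is a connected component of $G-var(S)$. An atom meets at most one $[S]$-component.

### 4.1 A Large Component

The following lemma comes from Adler, Gottlob and Grohe [2]. We include the short proof.

**Lemma 4.1.** *One can choose an $[S]$-component $\beta(S)$ for every set $S$ of at most $k$ atoms, so that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$.*

*Proof.* It suffices to find a set $L$ of atoms such that, whenever $|S|\le k$, some $[S]$-component meets more than half of the atoms of $L$. That component is unique, and uniqueness gives the inclusions.

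Suppose there is no such $L$. We build a decomposition of width at most $3k+1<w$, which is a contradiction.

The recursion receives a connected set $C\subseteq V$ and a set $R$ of at most $2k$ atoms. These atoms cover the set $nb(C)$ of neighbours of $C$ outside $C$. Let $L$ consist of $R$ and one atom that meets $C$. Choose $S$ with $|S|\le k$ such that no $[S]$-component meets more than half of $L$. Create a node with
$$\lambda=L\cup S,\qquad \chi=var(\lambda)\cap(C\cup nb(C)).$$

Let $C'$ be a component of $G[C\setminus\chi]$. It is smaller than $C$, it satisfies $nb(C')\subseteq\chi$, and it lies in one $[S]$-component $C''$. Each neighbour of $C'$ lies in $var(S)$ or in one of the at most $k$ atoms of $L$ that meet $C''$. So we can recurse on $C'$ and attach the result as a child.

The subtree built for $C$ uses exactly the variables $C\cup nb(C)$ and covers every atom that meets $C$. Conditions 2–4 follow by induction from the choice of $\chi$. Finally, start the recursion on each component of $G$ with $R=\emptyset$, and attach the results to a root with empty labels. ∎

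### 4.2 The Parity Databases

Fix a variable $o\in\beta(\emptyset)$. For an atom $A$, let $E(A)$ be the set of edges with at least one end in $var(A)$. For $b\in\{0,1\}$ put
$$\Sigma^b_A=\Big\{z\in\mathbb F_2^{E(A)}:\ \sum_{e\ni v}z_e=b\cdot[v=o]\ \text{ for all }v\in var(A)\Big\}.$$
For $z\in\Sigma^b_A$, the row $(A,z)$ is obtained from $A$ by replacing each variable $v$ with the value $(v,(z_e)_{e\ni v})$. Let $D^b$ be the database of all these rows.

For $F\in\mathbb F_2^E$, let $\partial F\in\mathbb F_2^V$ be its vector of degree parities. For $|S|\le k$ define
$$\mathcal P(S)=\{F\in\mathbb F_2^E:\ \partial F=\mathbf 1_o+\mathbf 1_v\text{ for some }v\in\beta(S)\}.$$
We record three facts.

**Fact 1.** *$\mathcal P(S)$ is nonempty, and $\mathcal P(S')\subseteq\mathcal P(S)$ for $S\subseteq S'$.* Indeed, $\beta(S)$ lies in the connected set $\beta(\emptyset)$, so a path leads from $o$ to $\beta(S)$. The inclusion follows from Lemma 4.1.

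**Fact 2.** *If $F\in\mathcal P(S)$ and $A\in S$, then $F|_{E(A)}\in\Sigma^1_A$.* This holds because $\beta(S)$ avoids $var(A)$. Consequently, adding $F|_{E(A)}$ is a bijection from $\Sigma^0_A$ to $\Sigma^1_A$.

**Fact 3.** *If $S\subseteq S'$, $|S'|\le k$ and $F\in\mathcal P(S)$, then some $F'\in\mathcal P(S')$ agrees with $F$ on $E(A)$ for all $A\in S$.* To obtain it, add to $F$ a path inside $\beta(S)$ from $v$ to $\beta(S')$. No edge of this path touches $var(S)$.

A *filler* is a row of a relation of $Q^\circ$ whose values are pairwise distinct and occur in no other row.

**Lemma 4.2.** *$Q$ is true on $D^0$. It is false on every list that consists of rows of $D^1$ and fillers.*

*Proof.* The rows $(A,0)$ satisfy $Q^\circ$ in $D^0$.

By Facts 1 and 2, $D^1$ has a row for every atom, so fillers map homomorphically into $D^1$. It is therefore enough to exclude a homomorphism $h:Q^\circ\to D^1$.

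Projecting values to their first components maps $D^1$ to $Q^\circ$. Its composition with $h$ is an automorphism of the core. After precomposing $h$ with the inverse of this automorphism, we may assume $h(v)=(v,a_v)$ for every $v$.

If $uv\in E$, then $h(u)$ and $h(v)$ occur in a common row, so $a_u$ and $a_v$ agree on $uv$. The vectors $a_v$ thus define some $F\in\mathbb F_2^E$ with $\partial F=\mathbf 1_o$. But no graph has exactly one vertex of odd degree. ∎

### 4.3 Local Consistency

Let $Z=\prod_A\Sigma^1_A$. For $|S|\le k$, call $(z_A)_{A\in S}$ *consistent* if it consists of the restrictions of one $F\in\mathcal P(S)$.

By Facts 1 and 3, restrictions of consistent assignments are consistent, and a consistent assignment extends to any larger set of at most $k$ atoms. In the rows of a consistent assignment, cells that stand for the same variable are equal.

A function on a product space has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. A coordinate of $Z$ is a whole row. The next proof uses the argument of Grigoriev [23] and Schoenebeck [33].

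**Lemma 4.3.** *Let $d=\lfloor k/3\rfloor$. There is a function $\psi:Z\to\mathbb R$ such that, under the uniform distribution on $Z$:*

1. *$\mathbb E[\psi]=1$;*
2. *$\mathbb E[\psi f]=0$ if $f$ is the indicator that two given cells standing for the same variable differ;*
3. *$\mathbb E[\psi g^2]\ge0$ for every $g$ of degree at most $d$.*

*Proof.* For $|S|\le k$, choose $v\in\beta(S)$ and draw $F$ uniformly subject to $\partial F=\mathbf 1_o+\mathbf 1_v$. Let $\mu_S$ be the distribution of $(F|_{E(A)})_{A\in S}$. Adding a path inside $\beta(S)$ shows that $\mu_S$ does not depend on $v$. By Lemma 4.1, the distributions $\mu_S$ therefore have consistent marginals.

For each $A$, choose a basis of the functions on $\Sigma^1_A$ that contains the constant $1$. The products of basis functions form a basis of the functions on $Z$. Define a linear functional $\tilde{\mathbb E}$ on this basis. If the nonconstant factors of a product are indexed by $S$ and $|S|\le k$, take its mean under $\mu_S$. Otherwise take $0$.

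Then $\tilde{\mathbb E}g=\mathbb E_{\mu_S}g$ whenever $g$ depends only on $S$ and $|S|\le k$. Write $\tilde{\mathbb E}g=\mathbb E[\psi g]$. Properties 1 and 2 follow, since $k\ge2$.

The functions of degree at most $d$ are spanned by the characters
$$\xi(z)=\prod_{A\in S}(-1)^{\langle U_A,z_A\rangle},\qquad |S|\le d,\quad U_A\in\mathbb F_2^{E(A)}.$$
Fix such a presentation for each character, and put $U=\sum_AU_A\in\mathbb F_2^E$. Call $\xi$ and $\xi'$ equivalent if $U+U'$ is orthogonal to $\ker\partial$.

The vector $F$ above is uniform on a coset of $\ker\partial$. So $\tilde{\mathbb E}[\xi\xi']=0$ for inequivalent characters. For equivalent characters,
$$\tilde{\mathbb E}[\xi\xi']=(-1)^{\langle U+U',F\rangle}\quad\text{for every }F\in\mathcal P(S\cup S').$$
Fix a representative $\xi_0$ of their class, with atom set $S_0$. Since $3d\le k$, we can take $F\in\mathcal P(S\cup S'\cup S_0)$ and use it for all three pairs. This gives
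$$\tilde{\mathbb E}[\xi\xi']=\tilde{\mathbb E}[\xi\xi_0]\cdot\tilde{\mathbb E}[\xi'\xi_0].$$
The matrix $(\tilde{\mathbb E}[\xi\xi'])$ is thus block diagonal, with positive semidefinite blocks of rank one. Property 3 follows. ∎

## 5 Bounded Hypertree Width Is Necessary

Sections 5.1 and 5.3 use the same family of lists. Let $n=\lfloor N/m\rfloor$. Reserve a *block* of positions $(A,1),\dots,(A,n)$ for each atom $A$, and put fixed fillers at the remaining positions.

Let $Y$ be the set of maps $y$ that give each position $(A,i)$ an element of $\Sigma^1_A$. Let $D_y$ be the resulting list. By Lemma 4.2, $Q$ is false on every $D_y$.

A vector $x\in[n]^m$ *selects* the positions $(A,x_A)$. We write $y_x\in Z$ for the values of $y$ at these positions. Both $x$ and $y$ are drawn uniformly. A union bound gives, for every set $J$ of positions,
$$\Pr_x[\,x\text{ selects at least }j\text{ positions of }J\,]\le(|J|/n)^j. \tag{1}$$

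### 5.1 Monotone Circuits

We use sunflowers as Razborov did [31], and follow the plan of the lifting theorems [15, 28]. The sunflower lemma [13] says that, among more than $j!(p-1)^j$ distinct sets of size $j$, there are $p$ whose pairwise intersections all coincide.

**Theorem 5.1.** *Every monotone circuit for $Q$ has size at least $N^{k+1}/(\log N)^{O(1)}$.*

*Proof.* At the cost of a constant factor, assume fan-in two. Let $s$ be the number of gates, including inputs. We may assume $s\le N^{k+1}$.

*Step 1: pruning.* A *pattern* $\tau$ prescribes the value of $y$ on at most one position of each block. Let $q=\max_A|\Sigma^1_A|$ and $\varepsilon=1/(2s(1+nq)^m)$. Start with $Y^*=Y$. For a gate $g$ and a pattern $\tau$, write
$$Y^*(g,\tau)=\{y\in Y^*:\ g(D_y)=0\text{ and }y\text{ extends }\tau\}.$$
While one of these sets is nonempty and has measure at most $\varepsilon$ in $Y$, delete it from $Y^*$. Each pair $(g,\tau)$ is used at most once, so the final $Y^*$ has measure at least $1/2$.

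Call $\tau$ *dead at $g$* if $Y^*(g,\tau)$ is now empty. Extensions of dead patterns are dead.

*Step 2: each gate has few relevant positions.* Let $p=\lceil q^m\ln(1/\varepsilon)\rceil+1$. Consider the minimal dead patterns at $g$ of a fixed size $j$, and suppose they have more than $j!(pq^m)^j$ distinct domains.

By the sunflower lemma and the pigeonhole principle, $p$ of them extend a common proper subpattern $\tau_0$ and have otherwise disjoint domains. By minimality, $Y^*(g,\tau_0)$ is nonempty. Its members extend none of the $p$ patterns, so its measure is at most $(1-q^{-m})^p\le\varepsilon$. This contradicts the termination of Step 1.

Let $K_g$ be the union of the domains of all minimal dead patterns at $g$. For an input gate, add the positions named in its test. We have shown that $|K_g|\le\ell$ for some $\ell=O(\log^mN)$.

*Step 3: a walk down the circuit.* Fix $x$, and let $S_g=\{A:(A,x_A)\in K_g\}$. Call $z\in Z$ *live at $g$* if some $y\in Y^*$ has $y_x=z$ and $g(D_y)=0$. This fails exactly when the pattern $(A,x_A)\mapsto z_A$ contains a minimal dead pattern. So liveness at $g$ depends only on $z|_{S_g}$.

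Let $S_g^+$ be the union of $S_g$ and the sets $S_{g'}$ of the children $g'$ of $g$. We claim that the following is impossible:
$$S_{\rm out}=\emptyset\quad\text{and}\quad|S^+_g|\le k\ \text{ for all gates }g. \tag{2}$$

Let $D^x$ be the list that has the atom $A$ itself at position $(A,x_A)$, with variables serving as values. All other positions hold fillers, with the same relation symbols as in the lists $D_y$. Then $Q$ is true on $D^x$.

Assume (2). We maintain a gate $g$ with $g(D^x)=1$, and a $z$ that is live at $g$ and consistent on $S_g$. At the output, take $z=y_x$ for any $y\in Y^*$.

At an AND or OR gate $g$, change $z$ outside $S_g$ so that it becomes consistent on $S_g^+$. It stays live at $g$; let $y$ witness this. Since $g(D^x)=1$ and $g(D_y)=0$, some child $g'$ has $g'(D^x)=1$ and $g'(D_y)=0$. Move to $g'$.

The walk cannot end at a constant, so it ends at a test that is true on $D^x$ and false on some $D_y$ with $y_x=z$. Such a test must compare two cells of selected rows that stand for the same variable. Their atoms lie in $S_g$, where $z$ is consistent. So the test is true on $D_y$, a contradiction.

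*Step 4: counting.* Since (2) fails for every $x$, inequality (1) gives
$$1\le \ell/n+s\,(3\ell/n)^{k+1}.$$
The theorem follows. ∎

### 5.2 Symmetric Circuits

We use supports, as in [4, 11], and bijections as in Hella's game [26]. We need one consequence of [12, Theorem 5.2B]. For fixed $j$ and large $N$, every subgroup of $\mathrm{Sym}(N)$ of index less than $\binom N{j+1}$ contains the group $\Gamma_X$ for some $X\subseteq[N]$ with $|X|\le j$. Here $\Gamma_X$ consists of the even permutations that fix $X$ pointwise.

**Theorem 5.2.** *Let $j=\lfloor k/2\rfloor$. For large $N$, every symmetric circuit for $Q$ has size at least $\binom N{j+1}$. This holds even if the circuit need only be correct on lists without repeated rows.*

*Proof.* By Fact 2, $D^0$ and $D^1$ have equally many rows. List them and pad both to length $N$ with the same fillers. We identify rows with their positions.

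*Good maps.* Let $X$ be a set of at most $k$ rows of $D^0$, and let $S$ be the set of atoms of its non-filler rows. A map from $X$ to rows of $D^1$ is *good* if it fixes fillers and, for one $F\in\mathcal P(S)$, sends each $(A,z)$ to $(A,z+F|_{E(A)})$. Good maps preserve the truth values of all tests on $X$. By Fact 1, their restrictions are good.

Suppose $|X|<k$. For each atom $A$, Fact 3 extends $F$ to some $F_A\in\mathcal P(S\cup\{A\})$. Shift the rows of each $A$ by $F_A$, and fix the fillers. This is a bijection of all rows that extends the given map, and its restriction to $X$ plus any one row is good.

Apply this one row at a time. A uniform tuple of at most $k-|X|$ distinct rows outside $X$ is then coupled with a uniform tuple of distinct rows outside the image of $X$, in such a way that the extended map is always good.

*Terms.* The *term* of an input gate is its test. The term of any other gate is its function together with the multiset of the terms of its inputs. Permutations act on terms, and the set of terms of the circuit is invariant.

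Suppose the circuit has size less than $\binom N{j+1}$. Then each term has an orbit smaller than this number. So it is fixed by $\Gamma_X$ for some $X$ with $|X|\le j$. Call any such $X$ a *support*.

**Claim.** *If $t$ is a term of the circuit with support $X$, and $\pi$ is a permutation whose restriction to $X$ is good, then $t(D^0)=(\pi t)(D^1)$.*

We use induction on $t$. A support of a test contains the positions that it names, since otherwise a 3-cycle in $\Gamma_X$ would move the test. This settles the base case.

For another term $t$, the multiset of its children is a sum of $\Gamma_X$-orbits. The children of $\pi t$ are their images under $\pi$. It therefore suffices to show, for each child $u$, that
$$\Pr_{\gamma\in\Gamma_X}[(\gamma u)(D^0)=1]=\Pr_{\gamma'\in\Gamma_X}[(\pi\gamma'u)(D^1)=1]. \tag{3}$$

Let $X'$ be a support of $u$, and list $X'\setminus X$ as a tuple $\bar a$. We have $|X\cup X'|\le2j\le k$. For large $N$, the tuple $\gamma\bar a$ is uniform among tuples of distinct rows outside $X$. Likewise, $\pi\gamma'\bar a$ is uniform among those outside $\pi X$.

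We can thus couple $\gamma$ and $\gamma'$ so that $\pi\gamma'\gamma^{-1}$ is good on $X\cup\gamma X'$. This permutation maps $\gamma u$, which has support $\gamma X'$, to $\pi\gamma'u$. The induction hypothesis gives (3), and the claim follows.

The output term has empty support. Taking the identity for $\pi$, we find that the circuit gives the same answer on $D^0$ and $D^1$. This contradicts Lemma 4.2. ∎

### 5.3 Semidefinite Relaxations

The strategy is that of Lee, Raghavendra and Steurer [27]: replace one side of a factorization by a square of low degree, and then restrict it at random. We need it for coordinates that are whole rows. A matrix power takes the place of their entropy argument.

**Theorem 5.3.** *Let $d=\lfloor k/3\rfloor$ and fix $\delta>0$. Every semidefinite relaxation for $Q$ with margin $\delta$ has size $\Omega((N/\log N)^{d+1})$.*

*Proof.* Let $r_0$ be the size of the relaxation. Each $x\in[n]^m$ defines a selection for $Q$, which sends an atom $A$ of $Q$ to the selected position in the block of $\rho(A)$. Its cost on $D_y$ is $f(y_x)$, where $f$ is a fixed sum of indicators as in Lemma 4.3(2). Hence $\mathbb E[\psi\cdot(f-\delta)]=-\delta$. Put
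$$c=\max f\ge1,\qquad \kappa=\max|\psi|,\qquad \eta=\delta/(8c).$$

*Step 1: factorization.* This step is standard [21]. Restrict all matrices to the range of a matrix of maximum rank in $\mathcal S$. Then $\mathcal S$ contains a positive definite matrix. By semidefinite duality, the nonnegative function $c_{D_y}-\delta$ equals $P\mapsto\mathrm{Tr}(PR_y)+b_y$ on $\mathcal S$, for some $R_y\succeq0$ and $b_y\ge0$. Absorbing $b_y$ into one more diagonal entry gives
$$f(y_x)-\delta=\mathrm{Tr}(P_xR_y),\qquad P_x,R_y\succeq0 .$$

Restrict to the range of $\mathbb E_xP_x$ and change basis so that $\mathbb E_xP_x=I$. Let $r\le r_0+1$ be the resulting order. Averaging over $x$ shows that $\mathrm{Tr}\,R_y\le c$.

Let $P'_x=P_x$ if $\mathrm{Tr}\,P_x\le2r$, and let $P'_x=0$ otherwise. By Markov's inequality, the first case has probability at least $1/2$. Define
$$\Phi(y)=\mathbb E_x[\psi(y_x)P'_x].$$
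Then $-\kappa I\preceq\Phi(y)\preceq\kappa I$, and the entries of $\Phi$ have degree at most $m$ in $y$. For each fixed $x$, the vector $y_x$ is uniform on $Z$. Therefore
$$\mathbb E_y\mathrm{Tr}(\Phi(y)R_y)\le-\delta/2. \tag{4}$$

*Step 2: a witness of low degree.* Let $\nu(y)=\max(0,-\lambda_{\min}(\Phi(y)))$. By (4) and $\mathrm{Tr}\,R_y\le c$, we have $\mathbb E\nu\ge4\eta$. Since $\nu\le\kappa$, it follows that $\Pr[\nu\ge2\eta]\ge2\eta/\kappa$.

Let $W=\kappa I-\Phi\succeq0$ and $a_i=\mathbb E_y\mathrm{Tr}\,W^i$, so that $a_0=r$. By the Cauchy–Schwarz inequality, the ratios $a_{i+1}/a_i$ are nondecreasing. Hence
$$\frac{a_{2t+1}}{a_{2t}}\ge\Big(\frac{a_{2t}}{r}\Big)^{1/(2t)}\ge(\kappa+2\eta)\Big(\frac{2\eta}{\kappa r}\Big)^{1/(2t)}\ge\kappa+\eta$$
for a suitable positive integer $t=O(\log 2r)$.

Put $M=W^t/\sqrt{a_{2t}}$. Its entries have degree at most $mt$. With $\|\cdot\|$ denoting the Frobenius norm, we have $\mathbb E_y\|M\|^2=1$ and
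$$\mathbb E_{x,y}\Big[\psi(y_x)\,\big\|\sqrt{P'_x}\,M(y)\big\|^2\Big]=\mathbb E_y\mathrm{Tr}(\Phi M^2)=\kappa-\frac{a_{2t+1}}{a_{2t}}\le-\eta. \tag{5}$$

*Step 3: restriction.* Expand $M$ in an orthonormal product basis, where each factor basis contains the constant $1$. This gives an orthogonal decomposition $M=\sum_JM_J$. Here $J$ ranges over sets of at most $mt$ positions, and $M_J$ depends only on the coordinates in $J$.

For each $x$, write $M=L_x+H_x$, where $L_x$ collects the sets $J$ that contain at most $d$ selected positions. If the unselected coordinates are fixed, the entries of $\sqrt{P'_x}L_x$ have degree at most $d$ in $y_x$. So Lemma 4.3(3) gives
$$\mathbb E_{x,y}\Big[\psi(y_x)\,\big\|\sqrt{P'_x}\,L_x(y)\big\|^2\Big]\ge0. \tag{6}$$

Write $\|B\|_*^2=\mathbb E_{x,y}\|\sqrt{P'_x}B_x(y)\|^2$. Orthogonality and $\mathbb E_xP'_x\preceq I$ give $\|L\|_*\le\|M\|_*\le1$. From $P'_x\preceq2rI$ and (1) we get
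$$\|H\|_*^2\le2r\sum_J(|J|/n)^{d+1}\,\mathbb E_y\|M_J\|^2\le2r\,(mt/n)^{d+1}.$$

Subtract (5) from (6) and apply the Cauchy–Schwarz inequality:
$$\eta\le\kappa\,\|H\|_*\,(\|L\|_*+\|M\|_*)\le2\kappa\sqrt{2r\,(mt/n)^{d+1}} .$$
Thus $r\ge\frac{\eta^2}{8\kappa^2}\big(\frac n{mt}\big)^{d+1}$. Either $r\ge N^{d+1}$ or $t=O(\log N)$, and the theorem follows in both cases. ∎

### 5.4 The Dichotomy

We have $k+1\ge(w-1)/3$, $\lfloor k/2\rfloor+1\ge(w-1)/6$ and $\lfloor k/3\rfloor+1\ge(w-1)/9$. So Theorems 5.1–5.3 give the bounds announced in Section 1.4. Combining them with Theorem 3.1, we obtain the following.

**Theorem 5.4.** *For every class $\mathcal Q$ of Boolean conjunctive queries, evaluated on lists in which rows may repeat, the following are equivalent.*

1. *The cores of the queries in $\mathcal Q$ have bounded hypertree width.*
2. *For some $c$, every $Q\in\mathcal Q$ has monotone circuits of size $O(N^c)$.*
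3. *For some $c$, every $Q\in\mathcal Q$ has symmetric circuits of size $O(N^c)$.*
4. *For some $c$, every $Q\in\mathcal Q$ has linear relaxations of size $O(N^c)$ with a positive margin independent of $N$.*
5. *The same holds for semidefinite relaxations.*

*The hidden constants may depend arbitrarily on $Q$. When the conditions hold, they can be taken polynomial in the length of $Q$.*

## 6 The Cost of Recognizing Bounded Hypertree Width

The Strong Exponential Time Hypothesis (SETH) implies the following. For no $\varepsilon>0$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $2^{(1-\varepsilon)\nu}$ times a polynomial in their length.

In this section we describe queries by their hypergraphs. Fix $k\ge2$ and let $t=k-1$. Let $\mathcal F$ be a family of sets with nonempty union $U$. The hypergraph $H$ has three groups of vertices:
$$B=\{b_u:u\in U\},\qquad C=\{c_u:u\in U\},\qquad \Gamma=[t]\times[t]\times[2k+1].$$
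Its edges are:

- for $i\in[t]$ and $X\in\mathcal F$, the *horizontal* edge consisting of $\{b_u:u\in X\}$ and all points of $\Gamma$ with first coordinate $i$;
- for $j\in[t]$ and $X\in\mathcal F$, the *vertical* edge consisting of $\{c_u:u\in X\}$ and all points of $\Gamma$ with second coordinate $j$;
- the sets $B$ and $C$;
- the pairs $\{b_u,c_u\}$, and all pairs of vertices that meet $\Gamma$.

A grid that must be covered either horizontally or vertically also appears in Adler's examples [1].

**Lemma 6.1.** *$hw(H)\le k$ if and only if at most $2t$ sets of $\mathcal F$ cover $U$.*

*Proof. (If part.)* Let $X_1,\dots,X_t,X'_1,\dots,X'_t$ cover $U$, with repetitions allowed. Take two adjacent nodes. Label one with $C$ and the horizontal edges for $(i,X_i)$. Label the other with $B$ and the vertical edges for $(j,X'_j)$. Set $\chi=var(\lambda)$ at both.

Every edge other than the pairs $\{b_u,c_u\}$ lies in $\Gamma\cup B$ or in $\Gamma\cup C$. The pair $\{b_u,c_u\}$ lies in the first node if $u$ is in some $X_i$, and in the second node otherwise. Conditions 2–4 are immediate.

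*(Only if part.)* Take a decomposition of width at most $k$. A set of pairwise adjacent vertices always lies in one $\chi$-label. So there are nodes $p,q$ with $\Gamma\cup C\subseteq\chi(p)$ and $\Gamma\cup B\subseteq\chi(q)$. Every node on the path between them contains $\Gamma$.

Call a node *$B$-light* if $\{u:b_u\in\chi\}$ is covered by at most $t$ sets of $\mathcal F$. Define *$C$-light* in the same way. We show that each node on the path is light in at least one sense.

Its $\lambda$-label has a horizontal edge for every $i$ or a vertical edge for every $j$. Otherwise the $2k+1$ points over some $(i,j)$ would be covered by at most $k$ pairs. By symmetry, assume the horizontal case. The label has at most one further edge. If that edge is $C$, the node is $B$-light. If not, the vertices of $C$ in the node lie in one vertical edge or in one pair, so the node is $C$-light.

If $p$ is $C$-light or $q$ is $B$-light, then $t$ sets cover $U$. Otherwise $p\ne q$, and the path has consecutive nodes $p',q'$ such that $p'$ is $B$-light and $q'$ is $C$-light.

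Each pair $\{b_u,c_u\}$ lies in a node on one side of the tree edge $p'q'$. If that is the side of $p$, then $b_u\in\chi(p')$, because $b_u\in\chi(q)$. Otherwise $c_u\in\chi(q')$, because $c_u\in\chi(p)$. So the sets that witness the lightness of $p'$ and $q'$ together cover $U$. ∎

**Theorem 6.2.** *Assume SETH, and let $k\ge2$ and $\varepsilon>0$. No algorithm decides $hw\le k$ for queries with $m$ atoms and $n$ variables in time $m^{2k-2-\varepsilon}n^{O(1)}$.*

*Proof.* We may assume $\varepsilon\le1$. Use the reduction of Pătraşcu and Williams [30] from satisfiability to set cover. Given a CNF formula with $\nu$ variables and no empty clause, split its variables into $2t$ nearly equal groups. Let $U$ consist of the clauses and one marker per group. For each assignment to a group, put into $\mathcal F$ the set consisting of the marker of that group and the clauses that the assignment satisfies.

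The formula is satisfiable exactly when $2t$ sets cover $U$. The hypergraph $H$ has $O(|U|)$ vertices and $O(2^{\nu/(2t)}+|U|)$ edges. By Lemma 6.1, the supposed algorithm would decide satisfiability in time $2^{(1-\varepsilon/(2t))\nu}$ times a polynomial. ∎

## 7 Hypertree Width vs Related Notions

Grohe and Marx [25] consider the query with atoms $A_1,\dots,A_{2h}$, over distinct relations, that has a variable for each $h$-element subset of $[2h]$. The atom $A_i$ contains the variables whose subsets contain $i$. They show that its fractional edge cover number is at most $2$ and its hypertree width is at least $h$. They also show that bounded fractional edge cover number gives evaluation in polynomial time. These queries are cores, so Theorem 5.4 applies.

**Corollary 7.1.** *There is a class of queries of fractional hypertree width at most $2$ that can be evaluated in polynomial time but satisfies none of conditions 2–5 of Theorem 5.4.*

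The exponent $2w$ of Theorem 3.1 cannot be lowered for all queries. This is shown by the gadget with which [17, Section 3.2] begins its NP-hardness proof.

**Proposition 7.2.** *For each $w\ge1$, some query of hypertree width at most $w$ needs monotone circuits of size $N^{2w}/(\log N)^{O(1)}$.*

*Proof.* Take $2w$ atoms over distinct relations. For each two atoms, take one variable that occurs in just those two. Two nodes with $w$ atoms each form a decomposition.

Let the possible rows of an atom assign bits to its variables, with odd sum for the first atom and even sum for the others. No list of such rows and fillers satisfies the query. Call an assignment of rows to at most $2w-1$ atoms consistent if the rows agree on shared variables. Such an assignment extends to any larger set of at most $2w-1$ atoms, because each new atom has a free variable shared with an atom outside the set.

These are the only properties of the parity database used in the proof of Theorem 5.1. That proof therefore applies with $k=2w-1$. ∎

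Our results have the following limits. Theorem 5.4 concerns the models of Section 2.2, and by Corollary 7.1 it does not extend to arbitrary algorithms. The monotone and semidefinite bounds use lists with repeated rows; only the symmetric bound is proved without them. The exponents for evaluation are determined up to constant factors, and the exponent for recognition is determined, under SETH, up to an additive $2$.
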